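# A Short Convergence Proof for Sparse Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse phase retrieval asks for a $k$-sparse signal $\mathbf x\in\mathbb R^n$ from the squares of $m$ linear measurements. Yuan, Wang and Wang proposed Sparse Wirtinger Flow (SWF) for this problem. Their main theorem asserts geometric convergence from $\mathcal O(k^2\log(mn))$ Gaussian measurements when the smallest nonzero entry of $\mathbf x$ has order $\|\mathbf x\|/\sqrt k$. We prove this theorem, including support recovery and initialization, from the scalar Bernstein inequality and a union bound. At this sample size the initial error is already smaller than every nonzero entry of $\mathbf x$. In that neighborhood the gradient is controlled by individual fourth moments, and hard thresholding never changes the support.

**Keywords:** sparse phase retrieval, Wirtinger flow, hard thresholding, Bernstein inequality

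## 1 Introduction

### 1.1 Phase retrieval problem

Let $\mathbf x\in\mathbb R^n$ be a fixed signal with support $S^*$ of known size $k\ge1$, and put $x_{\min}=\min_{j\in S^*}|x_j|$. We observe

$$y_i=(\mathbf a_i^T\mathbf x)^2,\qquad i=1,\dots,m,\tag{1.1}$$

where the $\mathbf a_i\sim\mathcal N(\mathbf 0,\mathbf I_n)$ are independent. The data do not determine the sign of $\mathbf x$, so errors are measured by $\operatorname{dist}(\mathbf z,\mathbf x)=\min_\pm\|\mathbf z\pm\mathbf x\|$.

The main theorem of Yuan, Wang and Wang [1, Theorem 1] concerns the iterates $\mathbf z^t$ of SWF, which are defined in Section 2. From Lemmas 1 and 2 of that paper it inherits the hypotheses

$$x_{\min}\ge\gamma\|\mathbf x\|/\sqrt k,\qquad m\ge C_0k^2\log(mn),\tag{1.2}$$

with $\gamma>0$ fixed. These imply its further requirement $m\ge C_0k\log k$. The theorem asserts that, for suitable step sizes and constants,

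$$\operatorname{dist}(\mathbf z^t,\mathbf x)\le\delta_1(1-\nu)^t\|\mathbf x\|\qquad(t\ge1)\tag{1.3}$$

with probability at least

$$1-c_1/m-c_2\exp(-c_3k/\log m).\tag{1.4}$$

For step size $0.1$, the rate given in [1] is $\nu=0.19$.

### 1.2 Prior art

SWF combines Wirtinger flow [2], the truncated spectral initialization of [3], and the support selection and hard thresholding of SPARTA [4]. Netrapalli, Jain and Sanghavi [5] had earlier reduced the problem to dimension $k$ by estimating the support first. Cai, Li and Ma [6] analyzed a flow with a different, adaptive threshold. They need no lower bound on $x_{\min}$, and they keep the iterates inside $S^*$ using auxiliary vectors independent of the measurement coordinates outside $S^*$.

The argument in [1] lets the support change and pays a factor $2$ at each thresholding step. It imports matrix concentration from [2, 7], approximate orthogonality from [8], and a uniform sixth-moment bound from [6]. In the arXiv version it also has a gap. Inequality (6.14) there bounds a smallest eigenvalue below by nearly $3\|\mathbf x\|^2$. The corresponding population matrix is $\|\mathbf x\|^2\mathbf I+2\mathbf x\mathbf x^T$, whose smallest eigenvalue is $\|\mathbf x\|^2$ when $k\ge2$. With this correction the leading factor becomes $2\max\{|1-4\mu|,|1-12\mu|\}$, which is at least $1$ for every step size $\mu$.

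Several later works are close to parts of our argument. The radius $x_{\min}$ marks the start of quadratic convergence for the Newton-type methods of [9, 10], which reach it after a linear phase. The analysis in [10] uses fresh samples at each step. For mirror descent, Wu and Rebeschini [11, Lemma 6] prove a coordinatewise gradient estimate of the same form as (5.4) below, allowing small entries outside the support. Their convergence theorems assume $m\gtrsim\max\{k^2\log^2n,\log^5n\}$. Fougereux, Josz and Li [12] study the loss without sparsity through the operator norm of the fourth-moment error.

Our elementary tools are also known. Pairing an entrywise bound with an $\ell_1$ norm is familiar from the Lasso [13]. The eigenvector estimate in Lemma 2 is a case of the Davis–Kahan residual argument [14]. Truncation before Bernstein's inequality is standard.

### 1.3 Contribution of this paper

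We show that under (1.2) SWF *starts* within distance $x_{\min}/100$ of the signal. The error then has $\ell_1$ norm at most $\|\mathbf x\|$, so the gradient can be estimated term by term. The error is also too small for thresholding to select a wrong coordinate, which removes the factor $2$. One finite list of scalar averages therefore controls all three stages of the algorithm.

| Step | Argument in [1] | This paper |
|---|---|---|
| Support recovery | Quoted from [4] | Comparison of scalar averages |
| Initialization | Quoted from [3] | Entrywise estimate and the eigenvector equation |
| Gradient | Matrix concentration, approximate orthogonality, uniform sixth moments | Expansion of a cubic polynomial |
| Thresholding | Changing supports and a factor $2$ | Restriction to $S^*$ |

*Table 1: Ingredients of the two arguments.*

The only quoted result is Bernstein's inequality. The proof uses no covering nets, random matrix theorems, auxiliary iterates or resampling.

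Section 2 describes SWF, treats its first two stages and states the theorem. Section 3 gives two examples about the hypotheses, which the proof does not use. Section 4 concludes, and the Appendix completes the proof.

Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or operator norm. The vector $\mathbf z_S$ agrees with $\mathbf z$ on $S$ and vanishes elsewhere, and $\mathbb R^S$ is the space of vectors supported in $S$. We assume $m\ge3$ throughout.

## 2 Sparse Wirtinger Flow

### 2.1 Algorithm of SWF

SWF seeks a $k$-sparse minimizer of

$$f(\mathbf z)=\frac1{2m}\sum_{i=1}^m\big((\mathbf a_i^T\mathbf z)^2-y_i\big)^2.$$

It uses the norm estimate $\phi^2=\frac1m\sum_iy_i$ and a truncation level $\alpha$. The choice in [1] is $\alpha=3$, and we allow any fixed $\alpha\ge2$. The iterates scale with $\mathbf x$, so all proofs assume $\|\mathbf x\|=1$.

Fix $0<\delta\le1/100$ and set

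$$\kappa=\frac{\|\mathbf x\|^2}{x_{\min}^2},\qquad K=10\alpha^5,\qquad\varepsilon=\frac\delta{9K},\qquad\eta=\frac\varepsilon\kappa.$$

Since $\sqrt k\,x_{\min}\le1$, we have

$$k\eta\le\varepsilon,\qquad\sqrt k\,\eta\le\varepsilon x_{\min}.\tag{2.1}$$

Let $\mathbf a=(a_1,\dots,a_n)^T\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and $u=\mathbf a^T\mathbf x$. For a function $F$ of $\mathbf a$, write $\mathbb E_mF=\frac1m\sum_iF(\mathbf a_i)$. Let $\mathcal V$ be the set of linear forms $\{u\}\cup\{a_j:j\in S^*\}$. For $p,q\in\mathcal V$ and $1\le j,l\le n$, consider the functions

$$u^2,\qquad pq\,a_ja_l,\qquad u^2pq\,\mathbf 1_{\{u^2\le\alpha^2\}},\qquad u^2|pq|\,\mathbf 1_{\{|u^2-\alpha^2|\le\alpha^2\eta\}}.\tag{2.2}$$

Let $\mathcal E$ be the event that

$$|\mathbb E_mF-\mathbb EF|\le\eta\quad\text{for every }F\text{ in (2.2)}.$$

In particular, $|\phi^2-1|\le\eta$ on $\mathcal E$. Lemma 3 in the Appendix shows that $\mathcal E$ is likely. The rest of the proof is deterministic.

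#### 2.1.1 Support recovery

The first stage takes $S_0$ to be the indices of the $k$ largest scores

$$E_j=\frac1m\sum_{i=1}^my_ia_{i,j}^2=\mathbb E_m[u^2a_j^2].$$

**Lemma 1.** *On $\mathcal E$, we have $S_0=S^*$.*

*Proof.* We have $\mathbb E[u^2a_j^2]=1+2x_j^2$. The scores are therefore at least $1+2x_{\min}^2-\eta$ on $S^*$ and at most $1+\eta$ elsewhere. Finally, $\eta<x_{\min}^2$. ∎

#### 2.1.2 Initialization evaluation

The second stage sets $\mathbf z^0=\phi\mathbf v$, where $\mathbf v\in\mathbb R^{S_0}$ is a unit leading eigenvector of

$$\mathbf Y=\frac1m\sum_{i=1}^my_i\,\mathbf a_{i,S_0}\mathbf a_{i,S_0}^T\,\mathbf 1_{\{y_i\le\alpha^2\phi^2\}}.$$

**Lemma 2.** *On $\mathcal E$, we have $\operatorname{dist}(\mathbf z^0,\mathbf x)\le\delta x_{\min}$.*

*Proof.* By Lemma 1 we may work in $\mathbb R^{S^*}$. The component of $\mathbf a$ orthogonal to $\mathbf x$ is independent of $u$, so

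$$\mathbf M:=\mathbb E\big[u^2\mathbf 1_{\{u^2\le\alpha^2\}}\mathbf a_{S^*}\mathbf a_{S^*}^T\big]=\lambda\mathbf I+\beta\mathbf x\mathbf x^T,$$

where $\lambda=\mathbb E[u^2\mathbf 1_{\{|u|\le\alpha\}}]$ and $\beta=\mathbb E[(u^4-u^2)\mathbf 1_{\{|u|\le\alpha\}}]$. The number $\beta$ increases with $\alpha\ge1$. Integration by parts at $\alpha=2$ gives

$$\beta\ge2\,\mathbb P(|u|\le2)-24e^{-2}/\sqrt{2\pi}>1/2.$$

Put $\mathbf R=\mathbf Y-\mathbf M$, and take $\mathbf p,\mathbf q\in\{\mathbf x\}\cup\{\mathbf e_j:j\in S^*\}$, with linear forms $p,q\in\mathcal V$. Since $|\phi^2-1|\le\eta$, replacing $\phi$ by $1$ changes $\mathbf p^T\mathbf Y\mathbf q$ by at most the empirical mean of the last function in (2.2).

The indicator in that function equals $1$ with probability at most $2\alpha\eta$, and only where $u^2\le2\alpha^2$. Also $\mathbb E[\,|pq|\mid u]\le1+u^2$. The function therefore has expectation at most $4\alpha^3(1+2\alpha^2)\eta\le9\alpha^5\eta$. Applying $\mathcal E$ to the last two functions in (2.2) gives

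$$|\mathbf p^T\mathbf R\mathbf q|\le9\alpha^5\eta+2\eta\le K\eta.$$

Thus all entries of $\mathbf R$ and of $\mathbf R\mathbf x$ have modulus at most $K\eta$. By (2.1),

$$\|\mathbf R\|\le K\varepsilon,\qquad\|\mathbf R\mathbf x\|\le K\varepsilon x_{\min}.\tag{2.3}$$

Write $\mathbf v=c\mathbf x+\mathbf w$ with $\mathbf w\perp\mathbf x$. Replacing $\mathbf x$ by $-\mathbf x$ changes neither the data nor $\mathcal E$, so assume $c\ge0$. The leading eigenvalue of $\mathbf Y$ is at least $\mathbf x^T\mathbf Y\mathbf x\ge\lambda+\beta-K\varepsilon$. Hence

$$
\begin{aligned}
(\lambda+\beta-K\varepsilon)\|\mathbf w\|^2\le\mathbf w^T\mathbf Y\mathbf v
&=\lambda\|\mathbf w\|^2+\mathbf w^T\mathbf R\mathbf w+c\,\mathbf w^T\mathbf R\mathbf x\\
&\le(\lambda+K\varepsilon)\|\mathbf w\|^2+K\varepsilon x_{\min}\|\mathbf w\|.
\end{aligned}
$$

Since $\beta-2K\varepsilon\ge1/4$, we get $\|\mathbf w\|\le4K\varepsilon x_{\min}$. Finally $1-c\le1-c^2\le\|\mathbf w\|$, so

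$$\|\mathbf z^0-\mathbf x\|\le|\phi-1|+2\|\mathbf w\|\le\eta+8K\varepsilon x_{\min}\le\delta x_{\min}.\qquad∎$$

#### 2.1.3 Hard thresholding based gradient descent

Let $\mathcal T_k$ retain the $k$ entries of largest modulus and set the others to zero. The third stage iterates

$$\mathbf z^{t+1}=\mathcal T_k\Big(\mathbf z^t-\frac{\mu_t}{\phi^2}\nabla f(\mathbf z^t)\Big),\qquad\nabla f(\mathbf z)=\frac2m\sum_{i=1}^m\big((\mathbf a_i^T\mathbf z)^2-y_i\big)(\mathbf a_i^T\mathbf z)\,\mathbf a_i.\tag{2.4}$$

**Theorem 1.** *Fix $\alpha\ge2$ and $0<\delta\le1/100$. There is a constant $C=C(\alpha,\delta)$ such that, if*

$$m\ge C\kappa(\kappa+\log m)\log(mn),\tag{2.5}$$

*then the following holds with probability at least $1-2/m$. For every sequence of step sizes in $[0,1/8]$ and every $t\ge0$, the iterate $\mathbf z^t$ has support $S^*$ and*

$$\operatorname{dist}(\mathbf z^t,\mathbf x)\le\delta\,x_{\min}\prod_{s=0}^{t-1}(1-3\mu_s).\tag{2.6}$$

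The proof is in the Appendix. The theorem of [1] follows under its own hypotheses, with a better rate.

**Corollary 1.** *Let $\alpha=3$ and $\mu_t=0.1$, and assume (1.2) with $C_0=C_0(\gamma)$ sufficiently large. Then (1.3) holds with $\delta_1=0.01$ and $\nu=0.3$, with probability at least*

$$1-2/m-e\cdot\exp(-k/\log m).$$

*The last term can be omitted whenever $m\ge(\log m)^2\log(mn)$.*

*Proof.* Put $L=\log(mn)$ and take $C_0\ge1$. By (1.2), $\kappa\le k/\gamma^2\le\gamma^{-2}\sqrt{m/(C_0L)}$. If $\log m\le\sqrt{m/L}$, then

$$\kappa(\kappa+\log m)L\le\big(\gamma^{-4}C_0^{-1}+\gamma^{-2}C_0^{-1/2}\big)m.$$

This gives (2.5) for large $C_0$, and Theorem 1 applies. Otherwise $k\le\sqrt{m/L}<\log m$, and the stated lower bound on the probability is negative. ∎

The last case requires $n$ to be nearly exponential in $m$. Example 2 shows that (1.3) can really fail there.

Theorem 1 also covers the schedule $\mu_t=\min\{(1-e^{-t/330})/2,\,0.1\}$ used in the experiments of [1]. With either choice of steps, relative error $\tau$ is reached in $\mathcal O(\log(1/\tau))$ iterations.

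## 3 Two examples

Both examples use a fixed first step $\mu_0>0$.

**Example 1 (the sample size must depend on $n$).** The condition $m\ge C_0k\log k$ displayed in [1, Theorem 1] does not suffice without the inherited condition (1.2), even if the algorithm is given $S_0=S^*$.

Fix $k$, the nonzero entries of $\mathbf x$, and any $m\ge3k$. Condition on the vectors $\mathbf a_{i,S^*}$, which determine $\phi$ and $\mathbf z^0$. The $n-k$ entries of $\nabla f(\mathbf z^0)$ outside $S^*$ are then independent centered Gaussians, with a common variance that does not depend on $n$.

This variance is almost surely positive. Otherwise one of $\mathbf z^0$, $\mathbf z^0-\mathbf x$, $\mathbf z^0+\mathbf x$ would be orthogonal to $k$ of the $\mathbf a_{i,S^*}$ and would vanish, whereas $\|\mathbf z^0\|=\phi\notin\{0,1\}$ almost surely. Since $\mathcal T_k$ keeps the entry of largest modulus, $\|\mathbf z^1\|\to\infty$ in probability as $n\to\infty$.

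**Example 2 (the last term of (1.4) cannot be deleted).** Take $k=1$, $\mathbf x=\mathbf e_1$ and $n=\lfloor e^{m/C_0}/m\rfloor$, so that (1.2) holds. Let $m\to\infty$. All limits below are in probability.

We have $\phi\to1$ and $E_1=\mathbb E_mu^4\to3$. With probability tending to one, the largest $y_i$ exceeds $\log m$. By independence, so too some $l\ge2$ has $a_{i,l}^2\ge\log n$ in the same row. The selected index $j$ therefore satisfies

$$E_j\ge(\log m)(\log n)/m\to\infty.$$

In particular, support recovery fails. At $\mathbf z^0=\pm\phi\mathbf e_j$, the $j$th entry of the gradient is $\pm2\phi(\phi^2\mathbb E_ma_j^4-E_j)$. Cauchy–Schwarz gives $\mathbb E_ma_j^4\ge E_j^2/E_1$, so $\|\mathbf z^1\|\to\infty$.

## 4 Conclusion

The sample size that identifies the support also places the initial point of SWF well within distance $x_{\min}$ of the signal. From there SWF is ordinary gradient descent on the true support, and scalar moment estimates show that it contracts. Like the theorem of [1], the result concerns real, noiseless measurements with known sparsity. The argument uses the lower bound on $x_{\min}$ and does not describe starting points at constant relative distance from $\mathbf x$.

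## 5 Appendix

### 5.1 Preliminaries

We use Bernstein's inequality in the following form [15, Corollary 2.11]. Suppose that $\mathbb E|X|^r\le\frac{r!}2\sigma^2b^{r-2}$ for all integers $r\ge2$. Then, for $s>0$, the mean $\mathbb E_mX$ of $m$ independent copies of $X$ satisfies

$$\mathbb P\big(|\mathbb E_mX-\mathbb EX|\ge s\big)\le2\exp\Big(-\frac{ms^2}{2(\sigma^2+bs)}\Big).\tag{5.1}$$

**Lemma 3.** *If (2.5) holds with $C=4200/\varepsilon^2$, then $\mathbb P(\mathcal E)\ge1-2/m$.*

*Proof.* Condition (2.5) gives $m\ge4200/\eta^2\ge k+1$. Let $G$ be the set of $\mathbf a$ for which $p^2\le6\log m$ for all $p\in\mathcal V$. The Gaussian tail bound gives

$$\mathbb P(\mathbf a\notin G)\le(k+1)m^{-3}\le m^{-2}.$$

Thus all the $\mathbf a_i$ lie in $G$ with probability at least $1-1/m$.

Each $F$ in (2.2) satisfies $|F|\le|pq\,\xi\xi'|$, where $p,q\in\mathcal V$ and each of $\xi,\xi'$ is standard normal or equal to $1$. Put $X=F\mathbf 1_G$. For integers $r\ge2$, Hölder's inequality gives

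$$
\begin{aligned}
\mathbb E|X|^r&\le(6\log m)^{r-2}\,\mathbb E\big[p^2q^2|\xi\xi'|^r\big]\\
&\le(6\log m)^{r-2}\,\mathbb Eu^{2r+4}\le\frac{r!}2\,105\,(18\log m)^{r-2}.
\end{aligned}
$$

The last step uses $\mathbb Eu^{2r+4}=(2r+3)!!$, together with $7!!=105$ and $2r+3\le3r$ for $r\ge3$. In the same way $\mathbb EF^2\le105$, so Cauchy–Schwarz gives

$$|\mathbb EF-\mathbb EX|\le\sqrt{105}/m\le\eta/2.$$

By (5.1) and (2.5),

$$\mathbb P\big(|\mathbb E_mX-\mathbb EX|\ge\eta/2\big)\le2\exp\Big(-\frac{m\varepsilon^2}{840\kappa^2+72\varepsilon\kappa\log m}\Big)\le2(mn)^{-5}.$$

There are at most $1+(k+1)^2(n^2+2)\le13n^4$ functions in (2.2), so these probabilities sum to at most $1/m$. When all the $\mathbf a_i$ lie in $G$ we have $\mathbb E_mF=\mathbb E_mX$, and the lemma follows. ∎

### 5.2 Proof of Theorem 1

By Lemma 3 it suffices to work on $\mathcal E$. By Lemmas 1 and 2, $\mathbf z^0$ has support $S^*$, and we can choose the sign of $\mathbf x$ so that $\|\mathbf z^0-\mathbf x\|\le\delta x_{\min}$.

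Consider any $\mathbf z=\mathbf x+\mathbf h$ with $\mathbf h\in\mathbb R^{S^*}$ and $\|\mathbf h\|\le x_{\min}/100$, and any $\mu\in[0,1/8]$. We show that one step from $\mathbf z$ has support $S^*$ and error at most $(1-3\mu)\|\mathbf h\|$. Induction then gives the theorem.

Put $d=\mathbf a^T\mathbf h$. By (2.4),

$$\nabla f(\mathbf z)=\mathbb E_m\big[(4u^2d+6ud^2+2d^3)\,\mathbf a\big].\tag{5.2}$$

The Gaussian fourth-moment formula gives

$$\mathbb E[u^2d\,\mathbf a]=\mathbf h+2(\mathbf x^T\mathbf h)\mathbf x,\quad\mathbb E[ud^2\mathbf a]=\|\mathbf h\|^2\mathbf x+2(\mathbf x^T\mathbf h)\mathbf h,\quad\mathbb E[d^3\mathbf a]=3\|\mathbf h\|^2\mathbf h.$$

Therefore

$$\nabla f(\mathbf z)=\underbrace{(4\mathbf I+8\mathbf x\mathbf x^T)\mathbf h}_{\mathbf P_1}+\underbrace{12(\mathbf x^T\mathbf h)\mathbf h+6\|\mathbf h\|^2(\mathbf x+\mathbf h)}_{\mathbf P_2}+\mathbf P_3,\tag{5.3}$$

where $\mathbf P_3$ is the right side of (5.2) with $\mathbb E_m-\mathbb E$ in place of $\mathbb E_m$. Both $\mathbf P_1$ and $\mathbf P_2$ are supported in $S^*$.

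**Bound for $\mathbf P_1$.** The eigenvalues of $4\mathbf I+8\mathbf x\mathbf x^T$ lie in $\{4,12\}$. Since $0\le\mu\le1/8$,

$$\|\mathbf P_1\|\le12\|\mathbf h\|,\qquad\|\mathbf h-\mu\mathbf P_1\|\le(1-4\mu)\|\mathbf h\|.$$

**Bound for $\mathbf P_2$.** Since $\|\mathbf h\|\le1/100$,

$$\|\mathbf P_2\|\le18\|\mathbf h\|^2+6\|\mathbf h\|^3\le0.2\|\mathbf h\|.$$

**Bound for $\mathbf P_3$.** Substitute $d=\sum_{l\in S^*}h_la_l$ in (5.2). The $j$th coordinate of the integrand becomes a linear combination of the functions $pq\,a_ja_l$ in (2.2). The absolute values of its coefficients sum to at most

$$4\|\mathbf h\|_1+6\|\mathbf h\|_1^2+2\|\mathbf h\|_1^3\le12\|\mathbf h\|_1,$$

because $\|\mathbf h\|_1\le\sqrt k\,\|\mathbf h\|\le1$. By the definition of $\mathcal E$ and (2.1),

$$\|\mathbf P_3\|_\infty\le12\eta\sqrt k\,\|\mathbf h\|\le\frac{12\varepsilon}{\sqrt k}\|\mathbf h\|\le\frac{0.2}{\sqrt k}\|\mathbf h\|.\tag{5.4}$$

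In particular, $\|(\mathbf P_3)_{S^*}\|\le0.2\|\mathbf h\|$. These bounds hold for all such $\mathbf h$ at once, so $\mathbf h$ may depend on the data.

**Thresholding.** Let $\tilde{\mathbf z}=\mathbf z-\mu\phi^{-2}\nabla f(\mathbf z)$. Since $|\phi^{-2}-1|\le0.02$, the three bounds give

$$
\begin{aligned}
\|\tilde{\mathbf z}_{S^*}-\mathbf x\|&\le\|\mathbf h-\mu\mathbf P_1\|+0.02\mu\|\mathbf P_1\|+1.02\mu\big(\|\mathbf P_2\|+\|(\mathbf P_3)_{S^*}\|\big)\\
&\le(1-4\mu+0.24\mu+0.41\mu)\|\mathbf h\|\le(1-3\mu)\|\mathbf h\|.
\end{aligned}\tag{5.5}
$$

For $j\in S^*$ and $l\notin S^*$, inequalities (5.5) and (5.4) show that

$$|\tilde z_j|\ge x_{\min}-\|\mathbf h\|>\|\mathbf h\|\ge\mu\phi^{-2}\|\mathbf P_3\|_\infty\ge|\tilde z_l|.$$

Hence $\mathcal T_k(\tilde{\mathbf z})=\tilde{\mathbf z}_{S^*}$, and this vector has support $S^*$. By (5.5) its error is at most $(1-3\mu)\|\mathbf h\|$, which completes the induction. ∎
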